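# Surrogate losses for greedy quantizer design

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In multi-class classification we predict a label $Y\in\{1,\dots,k\}$ from covariates $X=(X_1,\dots,X_n)$. Often the classifier $\gamma$ sees only a quantized version $q(X)$. In feature selection, $q$ keeps a few coordinates. In decentralized detection [Tsi93], each coordinate belongs to a sensor, and $q$ collects short messages from some of the sensors. In both cases we want to choose $q$ and $\gamma$ together so that $P(\gamma(q(X))\ne Y)$ is small.

The choice is usually made with a convex surrogate loss. The surrogates that rank quantizers exactly as the 0-1 loss does are called universally equivalent to it. They were characterized for two classes in [NWJ09], and for $k$ classes in the report [Rep] and in [DKR18]. The hinge loss is one of them, and the log loss is not. However, a loss that preserves the ranking also preserves the difficulty of finding the best quantizer. That problem is NP-hard in general [TA85, HES+20], and simple selection rules can fail even for conditionally independent features [Cov74]. In practice the quantizer is often built by forward selection, which repeatedly adds the feature or message that most reduces the surrogate risk. We ask which losses lead this procedure to a nearly optimal misclassification rate, and how many steps it needs. Throughout, the coordinates are independent given $Y$. We make no assumption on the prior or on the noise.

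The existing approach rests on submodularity. The information of the log loss is submodular in this model [KG05], so the analysis of [NWF78] applies. See [CW16] for a general study of this property, and [CJK+15, CHKK15, CHK17] for surrogate criteria in the adaptive version of the problem. If some $B$ features classify perfectly, this analysis gives error $\delta$ after $O(B\log(\log k/\delta))$ steps. Otherwise conditional entropy and misclassification can disagree [FDV13]. The best guarantee we know of then needs order $B\log k$ steps to come within a constant of the best $B$ features.

We first characterize the losses for which forward selection is consistent. They are exactly those whose generalized $f$-divergence dominates the pairwise squared Hellinger distances, and none of them is universally equivalent to the 0-1 loss. Our main result concerns a loss that we call the log-log loss, which reduces the $B\log k$ steps to $B\log\log k$. Moreover, if some $B$ features have error at most $\delta$, a gradual passage from the log loss to the log-log loss reaches error $(1+\eta)\delta$ with
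$$O\!\left(\eta^{-2}B\log\frac{\log k}{\delta}\right)$$
features, in time polynomial in the input size, $1/\delta$ and $1/\eta$. Finally, we prove three lower bounds. Every loss with submodular information needs order $B\log k$ steps. Every loss whatsoever needs order $B\log\log k$ steps. For fixed $\eta$, no polynomial-time algorithm improves the order of the displayed bound unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Risks, $f$-divergences and forward selection

An *instance* consists of a distribution of $(X,Y)$ under which $X_1,\dots,X_n$ are independent given $Y$, together with a finite ordered list $\mathcal Q$ of quantizers. Each quantizer is a finite-valued function of a single coordinate. In *feature selection* there is one quantizer per coordinate. We assume $k\ge2$, and logarithms are natural.

For $S\subseteq\mathcal Q$, let $q_S(X)$ collect the outputs of the members of $S$, and let $p_S$ be the posterior of $Y$ given $q_S(X)$. The best classifier outputs a most probable class, and its 0-1 risk is
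$$R(S)=\mathbb E\big[1-\max_c p_S(c)\big].$$
Our benchmark $R^*_B$ is the minimum of $R(S)$ over sets of at most $B$ quantizers that read distinct coordinates.

A loss $\Phi=(\Phi_1,\dots,\Phi_k)$ is assumed to be real-valued and bounded below. Its entropy
$$H_\Phi(p)=\inf_\alpha\sum_c p_c\Phi_c(\alpha)$$
is a bounded concave function on the simplex. Adding a constant to each $\Phi_c$ changes no comparison of quantizers, so we assume that $H_\Phi$ vanishes at the point masses. Then $H_\Phi\ge0$. The Bayes $\Phi$-risk of $S$ is $R_\Phi(S)=\mathbb E H_\Phi(p_S)$. By Jensen's inequality, both $R$ and $R_\Phi$ are nonincreasing in $S$.

Let $Y$ have prior $p$, and let $Z$ be finite-valued with class-conditional laws $P_1,\dots,P_k$. The $\Phi$-information of $Z$ is
$$I_\Phi(p;Z)=H_\Phi(p)-\mathbb E H_\Phi\big(p(\cdot\mid Z)\big).$$
By [Rep, Proposition 3.1], this is the generalized $f$-divergence $D_{f_\Phi}(P_1,\dots,P_{k-1}\|P_k)$ associated with $\Phi$ and $p$.

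**Definition** *Forward selection* with the loss $\Phi$ starts from $S_0=\emptyset$. It obtains $S_t$ by adding to $S_{t-1}$ the unused $q\in\mathcal Q$ that minimizes $R_\Phi(S_{t-1}\cup\{q\})$. Ties go to the earliest quantizer in the list. If the list is exhausted, then $S_t=S_{t-1}$.

Thus $S_T$ uses at most $T$ messages, several of which may come from the same sensor. The gain of a step taken from $S$ is
$$g_\Phi(S)=\max_{q\in\mathcal Q}\big[R_\Phi(S)-R_\Phi(S\cup\{q\})\big].$$

A *product experiment* is a prior $p$ together with finite-valued $Z=(Z_1,\dots,Z_b)$ whose components are independent given $Y$. We attach three numbers to it:
$$r=1-\max_c p_c,\qquad r'=\min_\gamma P(\gamma(Z)\ne Y),\qquad \Gamma_\Phi=\sum_{j=1}^b I_\Phi(p;Z_j).$$
The following lemma is the averaging step of [NWF78]. As with the submodularity ratio of [DK11], it reduces the analysis to comparing a joint improvement with a sum of individual gains. Here the two are measured by different losses.

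**Lemma 2.1.** For every $S\subseteq\mathcal Q$ and $B\ge1$, there is a random product experiment such that, for every loss $\Phi$,
$$\mathbb E r=R(S),\qquad \mathbb E r'\le R^*_B,\qquad \mathbb E\Gamma_\Phi\le B\,g_\Phi(S).$$

**Proof.** Let $S^*$ attain $R^*_B$, and let $Z_1,\dots,Z_b$ be its outputs. Condition on the value of $q_S(X)$. The conditioning event is a product of events in the separate coordinates, so the $Z_j$ remain independent given $Y$. This gives a product experiment with prior $p_S$. We have $\mathbb Er=R(S)$ and $\mathbb Er'=R(S\cup S^*)\le R^*_B$. Finally, $\mathbb E\Gamma_\Phi$ is the sum of $R_\Phi(S)-R_\Phi(S\cup\{q\})$ over $q\in S^*$. $\square$

## 3 Greedily consistent class characterization

In this section $k$ is fixed.

**Definition** A loss $\Phi$ is *greedily consistent* if for every $\eta>0$ there is an integer $t$ such that, for every instance and every $B$, forward selection with $\Phi$ satisfies
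$$R(S_{tB})\le R^*_B+\eta.$$

Let $h(P,P')=1-\sum_z\sqrt{P(z)P'(z)}$ denote the squared Hellinger distance.

**Theorem 3.1.** A loss $\Phi$ is greedily consistent if and only if for every $\tau>0$ there is $\kappa>0$ such that
$$I_\Phi(p;Z)\ge\kappa\,h(P_c,P_d)\tag{1}$$
for every finite-valued $Z$, every prior $p$, and all classes $c,d$ with $p_c,p_d\ge\tau$.

The proof is in the appendix. The theorem shows that exact optimization and forward selection call for disjoint classes of losses.

**Corollary 3.2.** No loss that is universally equivalent to the 0-1 loss is greedily consistent. In particular, the hinge loss is not.

**Proof.** Take $p=(2/3,1/3,0,\dots,0)$, and let $Z$ be Bernoulli with mean $0.4$ under class 1 and $0.6$ under class 2. Observing $Z$ never changes the most probable class. Hence the 0-1 loss ranks $Z$ equal to a constant quantizer, and so does every equivalent loss. Thus $I_\Phi(p;Z)=0$, while $h(P_1,P_2)>0$. $\square$

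**Example** For the log loss, $I_\Phi$ is mutual information. Conditional independence and Pinsker's inequality give $\Gamma_\Phi\ge I_\Phi(p;Z)\ge2(r-r')^2$. The gains of all steps add up to at most $\log k$, so Lemma 2.1 yields
$$R(S_T)\le R^*_B+\sqrt{\frac{B\log k}{2T}}.\tag{2}$$
This is the guarantee mentioned in the introduction. The use of entropy as a budget for successive gains is familiar from correlation rounding [RT12].

## 4 Greedy consistency of the log-log loss

Write $L_c=\log(1/p_c)$, omitting classes of probability zero. For $a\ge1$ define
$$H_a(p)=\sum_c p_c\log\Big(1+\frac{L_c}{a}\Big),\qquad w_c=\frac{p_c}{a+L_c},\qquad V_a(p)=\sum_c w_cL_c.$$
We write $I_a$, $\Gamma_a$, $R_a$ and $g_a$ for the quantities of Section 2 computed with the entropy $H_a$. As $a\to\infty$, the function $aH_a$ tends to Shannon entropy. The outer logarithm limits the weight of cases in which the true class is very unlikely. Logarithmic damping of this kind is a standard device in robust estimation [Cat12].

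**Proposition 4.1.** In a product experiment, let $P_c$ be the law of $Z$ given $Y=c$, and let $Q$ be the product of the marginal laws of the $Z_j$. Then
$$\Gamma_a\ge\sum_c w_c\,\mathrm{KL}(P_c\|Q).\tag{3}$$

**Proof.** The function $u(x)=\log(1+x/a)$ is concave, so $u(x)-u(x')\ge(x-x')/(a+x)$. Take $x=L_c$ and $x'=-\log p(c\mid Z_j=z)$. By Bayes' rule,
$$x-x'=\log\frac{P_{j,c}(z)}{Q_j(z)},$$
where $P_{j,c}$ and $Q_j$ are the conditional and marginal laws of $Z_j$. Averaging over $(c,z)$ gives
$$I_a(p;Z_j)\ge\sum_c w_c\,\mathrm{KL}(P_{j,c}\|Q_j).$$
Now sum over $j$, using that $P_c$ and $Q$ are both product measures. $\square$

In particular $I_a\ge0$. Every representation of $p$ as a finite mixture arises from some observation $Z$, so $H_a$ is concave. By [DKR18, Proposition 3], it is the entropy of the convex loss
$$\Phi^a_c(\alpha)=-\alpha_c+\max_p\big\{\alpha^Tp+H_a(p)\big\}.$$
We call $\Phi^1$ the *log-log loss*.

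By Jensen's inequality, $H_1\le\log(1+\log k)$. The next lemma shows that, despite this small range, the loss detects improvements in 0-1 risk with constants that do not depend on $k$. Its proof is in the appendix.

**Lemma 4.2.** Every product experiment satisfies
$$\Gamma_1\ge\theta(r-r')-4\theta^2\min\{1,4r\}\qquad\text{for }0<\theta\le1/8,\tag{4}$$
$$\Gamma_a\ge\tfrac1{20}V_a(p)-r'\qquad\text{for }a\ge1.\tag{5}$$

We can now state the main result.

**Theorem 4.3.** Fix any instance and any $B\ge1$.

(a) Forward selection with the log-log loss satisfies, for every $T\ge1$,
$$R(S_T)\le R^*_B+4\sqrt{\frac{B\log(1+\log k)}{T}}.$$

(b) Let $0<\eta\le1$ and $0<\delta\le1/2$, and suppose that $R^*_B\le\delta$. At step $t$, use the loss $\Phi^{a_t}$, where
$$a_t=\max\Big\{1,\ \frac{\log k}{\delta}\,e^{-t/(20B)}\Big\}.$$
Allow each step to miss the best gain by at most $\xi=\eta^2\delta/(256B)$. Then, for an absolute constant $C$,
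$$R(S_T)\le(1+\eta)\delta\qquad\text{whenever}\qquad T\ge C\,\eta^{-2}B\log\frac{\log k}{\delta}.$$

**Proof.** Both conclusions hold if the list is exhausted, so assume that it is not.

(a) Suppose $x=R(S_T)-R^*_B>0$. For every $t<T$ we have $R(S_t)-R^*_B\ge x$. Lemma 2.1 and (4), with $\theta=x/8$, give
$$B\,g_1(S_t)\ge\theta x-4\theta^2=x^2/16.$$
The $T$ gains add up to at most $\log(1+\log k)$, which proves the claim.

(b) Put $\ell=\log(\log k/\delta)$, so that $\ell\ge\log(2\log2)>0.3$. We follow the potential $\Psi_t=R_{a_t}(S_t)$. Initially $\Psi_0\le(\log k)/a_0=\delta$.

The derivative of $H_a$ with respect to $\log a$ is $-V_a$, and $V_a$ is nonincreasing in $a$. Let $v_t=\mathbb E V_{a_t}(p_{S_{t-1}})$. Changing the loss from $a_{t-1}$ to $a_t$ raises the risk of $S_{t-1}$ by at most
$$v_t\log\frac{a_{t-1}}{a_t}\le\frac{v_t}{20B}.$$
By Lemma 2.1 and (5), the selection that follows lowers the risk by at least
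$$\frac{v_t}{20B}-\frac\delta B-\xi.$$
The terms in $v_t$ cancel, so $\Psi_t\le\Psi_{t-1}+2\delta/B$. At time $T_1=\lceil20B\ell\rceil\le24B\ell$ we therefore have $a_{T_1}=1$ and
$$\Psi_{T_1}\le\delta+48\delta\ell\le52\,\delta\ell.$$

From then on the loss is fixed. Suppose that $R(S_T)>(1+\eta)\delta$. For $T_1\le t<T$, Lemma 2.1 and (4), with $\theta=\eta/64$, give
$$B\,g_1(S_t)\ge\theta\big[(1-\eta/4)R(S_t)-\delta\big]\ge\frac{\theta\eta\delta}{2}=2B\xi.$$
Each of these steps lowers the potential by at least $\xi$. The potential is nonnegative, so
$$T\le T_1+52\,\delta\ell/\xi<14000\,\eta^{-2}B\ell.$$
This proves (b). $\square$

**Corollary 4.4.** Suppose that the instance is given by finite tables. Under the assumptions of Theorem 4.3(b), a randomized algorithm finds, with probability at least $0.99$, a set $S$ and a classifier $\gamma$ such that
$$|S|=O\Big(\eta^{-2}B\log\frac{\log k}{\delta}\Big),\qquad P\big(\gamma(q_S(X))\ne Y\big)\le(1+\eta)\delta.$$
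Its running time is polynomial in the input size, $1/\delta$ and $1/\eta$, with $k$ part of the input.

**Proof.** We may assume $B\le n$. We have $R_a(S)=\mathbb E\log(1+L/a)$, where $L=-\log p_S(Y)$. We can sample $(X,Y)$, and Bayes' rule computes $p_S$, and hence $\gamma$, in polynomial time. Since $P(L>x)\le ke^{-x}$, the variable $\log(1+L/a)$ has second moment $O(\log^2k)$. At most $|\mathcal Q|^2$ risks have to be estimated, each to within $\xi/2$ and from fresh samples. Chebyshev's inequality and a union bound show that polynomially many samples suffice. $\square$

**Remark** We have not optimized the constants, and we do not claim that the dependence on $\eta$ is optimal. The next section shows that the dependence on $k$ and $\delta$ is.

## 5 Optimality of the log-log loss

Say that $\Phi$ has *diminishing returns* if, in every feature selection instance, $R_\Phi(S)-R_\Phi(S\cup\{q\})$ is nonincreasing in $S$. Equivalently, its information is always submodular. The log loss has this property. Our first lower bound shows that no such loss avoids the factor $\log k$ in (2).

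**Proposition 5.1.** Let $\Phi$ have diminishing returns, and let $B,m\ge1$ be integers with $k\ge B(2+2^{10m})$. There is a feature selection instance with $R^*_B\le0.1$ on which forward selection with $\Phi$ has $R(S_T)\ge0.45$ for all $T\le Bm$.

For $B\le\sqrt k$ and large $k$, we can take $m$ of order $\log k$. So the improvement in Theorem 4.3 requires giving up submodularity. The second bound shows that no other loss improves the order further.

**Proposition 5.2.** Let $k$ be sufficiently large. For every loss $\Phi$ there are $B\ge1$ and a feature selection instance with $R^*_B\le0.1$ on which forward selection with $\Phi$ has $R(S_T)\ge0.45$ for all $T\le\frac1{80}B\log\log k$.

The last bound applies to all efficient algorithms, and it holds even when $B$ features classify perfectly.

**Theorem 5.3.** Let $\delta(k)$ be computable in time polynomial in $k$, with $1/k\le\delta(k)\le1/8$ for large $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time algorithm that, given $B$ and a feature selection instance with $R^*_B=0$, finds with probability at least $2/3$ a set $S$ such that
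$$R(S)\le2\delta(k)\qquad\text{and}\qquad|S|\le\frac B5\log\frac{\log k}{\delta(k)}.$$

The three proofs are in the appendix. Combining Theorem 5.3 with Corollary 4.4 gives the following.

**Corollary 5.4.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\eta\in(0,1]$, and let $\delta=\delta(k)$ be as in Theorem 5.3. The smallest factor by which a polynomial-time algorithm must exceed the budget $B$, in order to reach error $(1+\eta)\delta$ whenever $R^*_B\le\delta$, is
$$\Theta\Big(\log\log k+\log\frac1\delta\Big).$$

## Appendix A

For a nonempty set $D$ of classes, we write $H_\Phi(D)$ for the entropy of the uniform distribution on $D$.

**Proof of Theorem 3.1** We use three standard facts. The function $\sqrt h$ is a metric. Total variation distance is at most $\sqrt{2h}$. The affinity $1-h$ is multiplicative over products, so $h$ is subadditive.

Assume (1), and consider a product experiment. Let class 1 be most probable, and let $A_c$ be the set on which the Bayes rule based on $Z$ chooses $c$. Since $p_1\ge p_c$,
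$$r-r'=\sum_{c\ne1}\big[p_cP_c(A_c)-p_1P_1(A_c)\big]\le\sum_{c\ne1}p_c\,\mathrm{TV}(P_c,P_1).$$
If $p_c\ge\tau$, then subadditivity and (1) give $h(P_c,P_1)\le\Gamma_\Phi/\kappa$. The remaining classes have total mass at most $k\tau$. Hence
$$r-r'\le k\tau+\sqrt{2\Gamma_\Phi/\kappa}.$$
One of the first $tB$ steps has gain at most $\sup H_\Phi/(tB)$. Apply Lemma 2.1 and Jensen's inequality at that step. As $R$ is nonincreasing,
$$R(S_{tB})-R^*_B\le k\tau+\sqrt{\frac{2\sup H_\Phi}{\kappa t}}.$$
Choosing $\tau$ small and then $t$ large proves greedy consistency.

Conversely, suppose that (1) fails for some $\tau$, which is necessarily at most $1/2$. Then there is a pair $c\ne d$ such that, for arbitrarily small $\kappa$, some $p$ and $Z$ satisfy
$$p_c,p_d\ge\tau,\qquad I_\Phi(p;Z)<\kappa h,\qquad h:=h(P_c,P_d)>0.$$
Let $\beta=H_\Phi(\{c,d\})$. Concavity and nonnegativity give $H_\Phi(p)\ge2\tau\beta$. If $\beta>0$, set $\rho=\kappa h/(2\tau\beta)$, which is less than 1 for small $\kappa$. If $\beta=0$, take instead $p$ uniform on $\{c,d\}$, $Z=Y$, $h=1$ and $\rho=0$. In both cases
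$$\rho H_\Phi(p)\ge I_\Phi(p;Z).$$

Fix $t$, and let $B=\lceil4\log(2/\tau)/h\rceil\le5\log(2/\tau)/h$. Our instance has prior $p$. Its list consists of $tB$ decoys followed by $B$ conditionally independent copies of $Z$. Each decoy independently reveals $Y$ with probability $\rho$, and otherwise outputs a blank.

After $s$ decoys, the posterior is $p$ if all were blank and is a point mass otherwise. The next decoy gains $(1-\rho)^s\rho H_\Phi(p)$, while a copy of $Z$ gains $(1-\rho)^sI_\Phi(p;Z)$. So forward selection takes all the decoys first. With $r=1-\max_i p_i$, this gives
$$R(S_{tB})=(1-\rho)^{tB}r\ge r-tB\rho.$$

Let class 1 be most probable. By the triangle inequality, one of $c,d$, say $c$, has $h(P_c,P_1)\ge h/4$. Using the $B$ copies of $Z$ to decide between classes 1 and $c$ gives accuracy at least
$$p_1+p_c-(1-h/4)^B\ge p_1+\tau/2.$$
Thus $R^*_B\le r-\tau/2$. For small enough $\kappa$ we have $tB\rho<\tau/4$, and then $R(S_{tB})>R^*_B+\tau/4$. Since $t$ was arbitrary, $\Phi$ is not greedily consistent. $\square$

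**Proof of Lemma 4.2** Discard classes of probability zero, and let class 1 be most probable. If $p_1=1$ there is nothing to prove. Let the sets $A_c$ be the decision regions of the Bayes rule based on $Z$. They partition the product alphabet, and $r'=\sum_cp_c(1-P_c(A_c))$.

We use the variational inequality
$$\mathrm{KL}(P\|Q)\ge\mathbb E_P\varphi-\mathbb E_Q(e^\varphi-1).$$
Given numbers $\lambda_c\ge0$, apply it in (3) with $\varphi=\lambda_c\mathbf 1_{A_c}$ for $c\ne1$, and with $\varphi=-\lambda_1(1-\mathbf 1_{A_1})$ for class 1. Since $1-Q(A_1)=\sum_{c\ne1}Q(A_c)\le1$, we obtain
$$\Gamma_a\ge\sum_{c\ne1}w_c\lambda_cP_c(A_c)-w_1\lambda_1\big(1-P_1(A_1)\big)-M,\tag{6}$$
where
$$M=\max_{c\ne1}\Big[w_c(e^{\lambda_c}-1)-w_1(1-e^{-\lambda_1})\Big]_+.$$
The two claims follow from two choices of $\lambda$.

*Proof of (4).* Take $a=1$ and $\lambda_c=\theta(1+L_c)$ for all $c$. Then $w_c\lambda_c=\theta p_c$, so the first two terms of (6) add up to $\theta(r-r')$.

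Using $e^\lambda-1\le\lambda e^\lambda$ and the weighted arithmetic-geometric mean inequality,
$$w_c(e^{\lambda_c}-1)\le\theta\,p_c^{1-\theta}e^\theta\le\theta(p_c+3\theta).$$
Using $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ and $p_1(1+L_1)\le1$,
$$w_1(1-e^{-\lambda_1})\ge\theta(p_1-\theta/2).$$
Therefore
$$M\le\theta\Big[\max_{c\ne1}p_c-p_1+4\theta\Big]_+\le4\theta^2.$$
If $r\le1/4$, then $p_1-p_c\ge1/2\ge4\theta$ for every $c\ne1$, so $M=0$. Hence $M\le4\theta^2\min\{1,4r\}$, as required.

*Proof of (5).* Take $\lambda_1=1$, and $\lambda_c=L_c/2$ for $c\ne1$. Put $V'=\sum_{c\ne1}w_cL_c$. Since $w_cL_c\le p_c$ and $w_1\le p_1$, inequality (6) gives
$$\Gamma_a\ge V'/2-r'-M.$$
Because $L_c\ge L_1$ and $1-e^{-1}\ge5/8$, we have
$$(a+L_1)M\le\max_{c\ne1}\Big[\sqrt{p_c}-p_c-\tfrac58p_1\Big]_+,\qquad(a+L_1)V'\ge(1-p_1)L_1.\tag{7}$$
If $p_1\ge2/5$, then $M=0$, since $\sqrt x-x\le1/4$. If $p_1<2/5$, then (7) gives
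$$(a+L_1)M\le\max_{x\ge0}\big(\sqrt x-\tfrac{13}8x\big)=\tfrac2{13},\qquad(a+L_1)V'\ge\tfrac35\log\tfrac52>0.54.$$
In both cases $M\le0.3V'$, and so $\Gamma_a\ge V'/5-r'$.

It remains to show that $V_a(p)\le4V'$, that is, $w_1L_1\le3V'$. If $p_1\le1/2$, the second inequality in (7) gives $w_1L_1\le V'$. If $p_1>1/2$, we use $p_1L_1\le1-p_1$, together with $L_c\ge\log2>1/2$ for $c\ne1$. These give
$$w_1L_1\le\frac{1-p_1}{a}\le3\,\frac{1-p_1}{2a+1}\le3V'.\qquad\square$$

In the next two proofs, the classes of positive prior probability are divided into blocks, and the prior is uniform within each block. Every feature reports the block of $Y$, in addition to the information described. Thus, already at the first step, forward selection compares features by their gains with the block known. These gains are sums of contributions from the separate blocks. Decoys always come first in the list.

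**Proof of Proposition 5.1** Choose $B$ disjoint pairs of classes in turn, each minimizing $H_\Phi(\{c,d\})$ among the classes not yet used. Let $\beta$ be the value of the last pair. Every chosen pair has entropy at most $\beta$, and every pair of unused classes has entropy at least $\beta$.

From the unused classes form $B$ disjoint copies of the cube $\{0,1\}^{10m}$. The blocks are the pairs, each of mass $0.9/B$, and the cubes, each of mass $0.1/B$.

For each pair there is a useful feature, which reveals $Y$ when $Y$ is in that pair. These $B$ features have error at most $0.1$, and each always gains at most $0.9\beta/B$.

Divide the coordinates of each cube into $m$ groups of ten. For each cube and group there is a decoy, which reveals those ten bits when $Y$ is in that cube. All the features are functions of $Y$, so they are conditionally independent.

Under the uniform prior on a cube, the gain from one bit when all the others are known is an average of entropies of pairs, so it is at least $\beta$. By diminishing returns, every unknown bit gains at least $\beta$, whichever bits are known. Hence an unused decoy always gains at least $10\beta\cdot0.1/B=\beta/B$.

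Forward selection therefore takes all $Bm$ decoys first. During these steps the pairs remain unresolved, and they contribute $0.45$ to the error. $\square$

**Proof of Proposition 5.2** Let $m$ be the largest integer with $(m+1)2^m\le k$. For large $k$ we have $m\ge\log k$. Choose a set $D_0$ of $2^m$ classes that maximizes $H_\Phi(D_0)$, and put $\sigma=H_\Phi(D_0)/\log m$.

For $0\le j\le m$, let $F(j)$ be the average of $H_\Phi(D)$ over sets $D$ of size $2^j$ that are disjoint from $D_0$. Then $F(0)=0$ and $F(m)\le H_\Phi(D_0)$. Since $\sum_{j\le m}1/j\ge\log m$, there is $B\in\{1,\dots,m\}$ with
$$B\big(F(B)-F(B-1)\big)\le\sigma.$$

Place $B$ disjoint copies of $\{0,1\}^B$ uniformly at random among the classes outside $D_0$. Let $v_{ij}\ge0$ be the $\Phi$-information of bit $j$ under the uniform prior on cube $i$, and let $\sigma_i=\sum_jv_{ij}$. Each $v_{ij}$ has mean $F(B)-F(B-1)$. So we can fix a placement in which the average of the $\sigma_i$ is at most $\sigma$.

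Choose a probability vector $\mu$ with $\mu_i\sigma_i\le\sigma/B$ for all $i$. If some $\sigma_i$ is zero, put all the mass there. Otherwise take $\mu_i\propto1/\sigma_i$, and use that the harmonic mean is at most the arithmetic mean.

Next we relabel the bits to balance the column sums of the matrix $(\mu_iv_{ij})$. Add its rows one at a time, arranging each new row in the order opposite to the current column sums. All entries lie in $[0,\sigma/B]$, so the largest and smallest column sums never differ by more than $\sigma/B$. The final column sums have average at most $\sigma/B$. Hence each is at most $2\sigma/B$.

Give cube $i$ mass $0.9\mu_i$, and give the block $D_0$ mass $0.1$. For $j\le B$, useful feature $j$ reveals bit $j$ when $Y$ is in a cube. These features have error at most $0.1$. As long as none of them has been chosen, each gains at most $2\sigma/B$, and the error is at least $0.45$.

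If $B\log m<80$, the claim concerns only $T=0$, and we are done. Otherwise put $\rho=40/(B\log m)$ and add $\lceil1/\rho\rceil$ decoys. When $Y\in D_0$, each decoy independently reveals $Y$ with probability $\rho$. After $t\le1/(2\rho)$ decoys, the next one gains
$$0.1\,\rho(1-\rho)^tH_\Phi(D_0)\ge0.05\,\rho H_\Phi(D_0)=2\sigma/B.$$
Thus $S_T$ consists of decoys for every $T\le1/(2\rho)=\frac1{80}B\log m$. $\square$

**Proof of Theorem 5.3** Dinur and Steurer [DS14] proved that, for every fixed $c<1$, it is NP-hard to approximate set cover within a factor $c\log N$, where $N$ is the size of the instance. We use the assumed algorithm to find partial covers and then iterate, as in [Fei98].

Take a set cover instance of large size $N$ and optimum $B$. We may assume that $B$ is known, by trying every value and keeping the smallest cover found. Let $m=\lceil\log_2N\rceil$, let $\mathbb F$ be the field of order $2^m$, and fix distinct $t_1,\dots,t_m\in\mathbb F$.

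Let $U$ be the set of elements that are still uncovered. Choose a map $\phi:\mathbb F\to U$ under which every element has at least $2^m/(2|U|)$ preimages. The label is
$$Y=(y,z,b_1,\dots,b_m),\qquad\text{uniform on }\mathbb F^2\times\{0,1\}^m.$$
Thus $k=2^{3m}$, which is polynomial in $N$. Write $\delta=\delta(k)$.

For each set $W$ of the set cover instance, introduce a feature that reveals $(y,z)$ and those bits $b_i$ for which $\phi(y+t_iz)\in W$. These features are functions of $Y$, so they are conditionally independent. A cover of $U$ determines $Y$, and so $R^*_B=0$.

Suppose that $S$ leaves a fraction $f$ of $U$ uncovered, and let $K$ be the number of bits $b_i$ that $S$ does not reveal. Then $\nu=\mathbb EK\ge mf/2$. The points $y+t_iz$ are pairwise independent, so $\mathbb EK^2\le\nu+\nu^2$. An unrevealed bit is uniform given the observations. By the Cauchy-Schwarz inequality,
$$R(S)\ge\frac12P(K>0)\ge\frac{\nu}{2(1+\nu)}.$$
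Since $\delta\le1/8$, the bound $R(S)\le2\delta$ implies $\nu\le8\delta$, and hence $f\le16\delta/m$. This conclusion and the size of $S$ can both be checked, so repetition makes the failure probability negligible.

Put $\lambda=\log(m/(16\delta))$. Each round multiplies $|U|$ by at most $e^{-\lambda}$, so $1+(\log N)/\lambda$ rounds suffice to cover every element. As $N\to\infty$,
$$\lambda\to\infty,\qquad\log\frac{\log k}{\delta}=\lambda+O(1),\qquad\lambda\le(3+o(1))\log N.$$
The resulting cover therefore has size at most
$$(1+o(1))\frac B5(\lambda+\log N)\le\Big(\frac45+o(1)\Big)B\log N.$$
By [DS14], this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

## References

[Cat12] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

[CHK17] Y. Chen, S. H. Hassani and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. *Electron. J. Statist.*, 11, 2017.

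[CHKK15] Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: when is greedy near-optimal? *COLT*, 2015.

[CJK+15] Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa and A. Krause. Submodular surrogates for value of information. *AAAI*, 2015.

[Cov74] T. M. Cover. The best two independent measurements are not the two best. *IEEE Trans. Syst. Man Cybern.*, 4, 1974.

[CW16] Y. Chen and B. Waggoner. Informational substitutes. *FOCS*, 2016. arXiv:1703.08636.

[DK11] A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

[DKR18] J. C. Duchi, K. Khosravi and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Ann. Statist.*, 46, 2018. arXiv:1603.00126.

[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

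[FDV13] B. Frénay, G. Doquire and M. Verleysen. Theoretical and empirical study on the potential inadequacy of mutual information for feature selection in classification. *Neurocomputing*, 112, 2013.

[Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.

[HES+20] O. A. Hanna, Y. H. Ezzeldin, T. Sadjadpour, C. Fragouli and S. Diggavi. On distributed quantization for classification. *IEEE J. Sel. Areas Inf. Theory*, 1, 2020. arXiv:1911.00216.

[KG05] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

[NWF78] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14, 1978.

[NWJ09] X. Nguyen, M. J. Wainwright and M. I. Jordan. On surrogate loss functions and $f$-divergences. *Ann. Statist.*, 37, 2009.

[Rep] Report on generalized $f$-divergences and universally equivalent multi-class losses. Manuscript. Its results appear in expanded form in [DKR18].

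[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[TA85] J. N. Tsitsiklis and M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automat. Control*, 30, 1985.

[Tsi93] J. N. Tsitsiklis. Decentralized detection. In *Advances in Statistical Signal Processing*, vol. 2, 1993.
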